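\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
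\newcommand{\GS}{\textup{(\textbf{GS})}}
\newcommand{\GSa}{\textup{(\textbf{GS}$_\alpha$)}}
\newcommand{\PD}{\textup{(\textbf{PD})}}
\DeclareMathOperator{\diam}{diam}

\title{Sequential Extremal Principle: A Proof without Sum Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the dual conditions for sequential stationarity of a
collection of closed sets due to Cuong, Kruger and Thao. It covers Clarke normals
in Banach spaces and Fr\'echet normals in Asplund spaces, prescribed translations,
and the complementary primal-dual condition. After a common shift of the sets, all
the conclusions are read off from one approximate projection in an explicit
equivalent norm. The approximate projection theorem is itself proved directly from
the differentiability of convex functions, by means of a minimal convex function
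and Baire's theorem. The fuzzy sum rule is not used, and neither are the separable
reduction, smooth renorming and smooth variational principle on which it rests.
\end{abstract}

\noindent\textbf{Keywords} extremal principle $\cdot$ separation $\cdot$
stationarity $\cdot$ approximate projection $\cdot$ Asplund space

\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J53 $\cdot$ 46B20

\section{Introduction}

We give a simpler proof of the refined \emph{sequential extremal principle} of
Cuong, Kruger \& Thao \cite{CKT}. This result continues a line that runs from the
conventional extremal principle \cite{KruMor80,MorSha96,Mor06}, through its
extension to stationary collections of sets \cite{Kru03}, to the sequential model
of \cite{CKseq}, where the sets need not meet and possibly unbounded sequences
take the place of the reference point.

Let $\Omega_1,\ldots,\Omega_n$ $(n>1)$ be nonempty closed subsets of a Banach
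space $X$, and $\hO:=\Omega_1\times\ldots\times\Omega_n$. Bold letters denote
$n$-tuples, e.g., $\bx=(x_1,\ldots,x_n)$. The space $X^n$ carries the maximum
norm, so that $\|\bx^*\|=\sum_{i=1}^n\|x_i^*\|$ in its dual. For $v\in X$ and
$\by\in X^n$, put $Dv:=(v,\ldots,v)$ and
\[
\zeta(\by):=d\Big(0,\bigcap_{i=1}^n(\Omega_i-y_i)\Big)
=\inf\{\|v\|\mid \by+Dv\in\hO\}\in[0,+\infty].
\]
The following properties come from \cite[Definitions~2.1 and 2.2]{CKT}.

\begin{definition}[Sequential extremality and stationarity]
Let $\sigma_{\bx}:=\{\bx^k\}\subset\hO$,
$\sigma_{\ba}:=\{\ba^k\}\subset X^n\setminus\{0\}$, $\ba^k\to0$, and
$\alpha\in(0,+\infty)$. Set
\[
\alpha(\sigma_{\bx};\sigma_{\ba}):=\limsup_{k\to+\infty}
\frac{\|\ba^k\|}{\zeta(\bx^k+\ba^k)},\qquad
\widetilde\alpha(\sigma_{\bx};\sigma_{\ba}):=
\inf_{\sigma_{\bu}=\{\bu^k\}\subset\hO,\ \bu^k-\bx^k\to0}
\alpha(\sigma_{\bu};\sigma_{\ba}).
\]
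At $\sigma_{\bx}$ and with respect to $\sigma_{\ba}$, the collection
$\{\Omega_1,\ldots,\Omega_n\}$ is called
\begin{enumerate}
\item \emph{extremal} if $\liminf_{k\to+\infty}\zeta(\bx^k+\ba^k)>0$;
\item \emph{$\alpha$-stationary} if $\alpha(\sigma_{\bx};\sigma_{\ba})<\alpha$,
and \emph{stationary} if $\alpha(\sigma_{\bx};\sigma_{\ba})=0$;
\item \emph{approximately $\alpha$-stationary} if
$\widetilde\alpha(\sigma_{\bx};\sigma_{\ba})<\alpha$, and \emph{approximately
stationary} if $\widetilde\alpha(\sigma_{\bx};\sigma_{\ba})=0$.
\end{enumerate}
When $\sigma_{\ba}$ is not mentioned, the property is required for some such
sequence.
\end{definition}

Extremality clearly implies stationarity. The conclusions are expressed through
three conditions on unit vectors $\bx^{*k}\in(X^*)^n$ and vectors $\bz^k\in X^n$:
\begin{description}
\item[\GSa] $\limsup_{k\to+\infty}\|\sum_{i=1}^nx_i^{*k}\|<\alpha$;
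\item[\GS] $\sum_{i=1}^nx_i^{*k}\to0$;
\item[\PD] $\bz^k\ne0$ for large $k$, and $\ang{\bx^{*k},\bz^k}/\|\bz^k\|\to1$.
\end{description}
As in \cite{CKT}, $N$ is the Fr\'echet normal cone if the space is Asplund, and
the Clarke normal cone otherwise. The main result of that paper is its
Theorem~3.1. We state it together with the limiting case
\cite[Corollary~3.1]{CKT}, followed by the resulting characterisation
\cite[Theorem~3.2]{CKT}.

\begin{theorem}[Sequential extremal principle]\label{main}
Let $\{\Omega_1,\ldots,\Omega_n\}$ be approximately $\alpha$-stationary (resp.,
approximately stationary) at $\sigma_{\bx_0}:=\{\bx_0^k\}\subset\hO$ with respect
to $\sigma_{\ba}$. Then there are $\bx^k,\bu^k\in\hO$, $v^k\in X$ and
$x_i^{*k}\in N_{\Omega_i}(x_i^k)$ $(i=1,\ldots,n,\ k\in\N)$ such that
\[
\sum_{i=1}^n\|x_i^{*k}\|=1,\quad \bx^k-\bx_0^k\to0,\quad
\bu^k-\bx_0^k\to0,\quad v^k\to0,
\]
condition \GSa\ (resp., \GS) holds, and \PD\ holds with
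$\bz^k:=Dv^k-\bx^k+\bu^k+\ba^k$.

If the collection is $\alpha$-stationary (resp., stationary or extremal) at
$\sigma_{\bx_0}$ with respect to $\sigma_{\ba}$, one can take $\bu^k=\bx_0^k$.
\end{theorem}

\begin{theorem}[Sequential extended extremal principle]\label{ext}
Let $X$ be Asplund, or let all the sets be convex. Then
$\{\Omega_1,\ldots,\Omega_n\}$ is approximately $\alpha$-stationary (resp.,
approximately stationary) at $\sigma_{\bx_0}$ if and only if \GSa\ (resp., \GS)
holds for some $\bx^k\in\hO$ and $x_i^{*k}\in N_{\Omega_i}(x_i^k)$ with
$\bx^k-\bx_0^k\to0$ and $\sum_{i=1}^n\|x_i^{*k}\|=1$.
\end{theorem}

The known proof of Theorem~\ref{main} has several layers. In \cite{CKT}, it is
deduced from a generalised separation theorem of \cite{CKsep}, which extends the
\emph{unified separation theorem} of Zheng \& Ng \cite{ZheNg11}. That theorem
supplies functionals that are only close to the normal cones, so they have to be
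corrected and the errors followed through each estimate. The case of \GS\ takes a
further diagonal argument. The separation theorem relies on Ekeland's principle
and subdifferential sum rules, in the Asplund case on the \emph{fuzzy sum rule} of
Fabian \cite{Fab89}. The latter is proved by reducing to a separable subspace,
renorming it smoothly and applying a smooth variational principle
\cite{BorPre87}; see \cite[Chapter~2]{Mor06} and the streamlined reduction by
C\'uth \& Fabian \cite{CutFab}.

We replace this chain by two observations.
\begin{enumerate}
\item After a common shift of the sets, the distance from $\bu^k+\ba^k$ to $\hO$
does not change when the norm is replaced by one that makes diagonal directions
cheap. A normal at an almost nearest point in the new norm then gives both the
separation estimate and \PD. The argument is the same for the two normal cones.
\item Such a Fr\'echet normal can be obtained straight from the definition of an
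Asplund space. Take a convex function that is minimal subject to lower bounds, and
pull it down slightly at a point of differentiability. By minimality, it drops
below the bound somewhere on the given set, and wherever it has dropped, it is
almost affine.
\end{enumerate}

Section~\ref{S2} uses the second observation to prove the \emph{approximate
projection theorem} of Zheng \& Ng \cite{ZheNg08}. We prove it rather than quote
it because its known proof also depends on the sum rules. Section~\ref{S3} uses
the first observation to prove Theorems~\ref{main} and~\ref{ext}; a reader who
accepts the result of \cite{ZheNg08} needs only that section. Section~\ref{S4}
contains a summary.

\subsubsection*{Preliminaries}

The open and closed unit balls are denoted by $\B$ and $\overline\B$. Apart from
Zorn's lemma and the theorems of Baire and Hahn--Banach, we use only the facts
listed here.

\paragraph{Normal cones.}
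Let $\Omega$ be a subset of a Banach space $E$, and $x\in\Omega$. The Fr\'echet
normal cone $N^F_\Omega(x)$ consists of all $x^*\in E^*$ with
$\ang{x^*,w-x}\le o(\|w-x\|)$ as $\Omega\ni w\to x$. The Clarke tangent cone
$T^C_\Omega(x)$ consists of all $e\in E$ such that, whenever $\Omega\ni x^k\to x$
and $t^k\downarrow0$, there are $e^k\to e$ with $x^k+t^ke^k\in\Omega$. It is a
convex cone, and the Clarke normal cone $N^C_\Omega(x)$ is the set of functionals
that are nonpositive on it. Both normal cones depend only on the part of $\Omega$
near $x$ and are unaffected by passing to an equivalent norm. One has
$N^F_\Omega(x)\subset N^C_\Omega(x)$, with equality for convex $\Omega$; see
\cite{Cla83,Mor06}. For either cone, the definitions give (see, e.g.,
\cite[Proposition~2.6]{CKsep})
\begin{equation}\label{prod}
N_{\hO}(\bx)=N_{\Omega_1}(x_1)\times\ldots\times N_{\Omega_n}(x_n).
\end{equation}

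\paragraph{Convex functions.}
The space $E$ is \emph{Asplund} if continuous convex functions on its open convex
subsets have dense sets of points of Fr\'echet differentiability. The property is
preserved by equivalent norms and finite products \cite{NamPhe75,Phe93}.

A bounded convex function $h$ on an open ball $U\subset E$ is locally Lipschitz.
For $x\in U$ and $\eta\ge0$, put
\[
\partial_\eta h(x):=\{x^*\in E^*\mid \ang{x^*,w-x}\le h(w)-h(x)+\eta
\ \text{ for all } w\in U\}.
\]
The set $\partial h(x):=\partial_0h(x)$ is nonempty. \v Smulian's classical
criterion reads
\begin{equation}\label{smul}
h\text{ is Fr\'echet differentiable at }x
\quad\Longleftrightarrow\quad
\diam\partial_\eta h(x)\to0\ \text{ as }\eta\downarrow0.
\end{equation}
To check it, fix $x^*\in\partial h(x)$ and let
$\omega(e):=h(x+e)-h(x)-\ang{x^*,e}\ge0$. For small $r>0$, every
$y^*\in\partial_\eta h(x)$ satisfies
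$r\|y^*-x^*\|\le\eta+\sup_{\|e\|\le r}\omega(e)$, which gives `$\Rightarrow$'.
If $L$ is a Lipschitz constant of $h$ near $x$, $e$ is small and
$y^*\in\partial h(x+e)$, then $y^*\in\partial_{2L\|e\|}h(x)$ and
$\omega(e)\le\ang{y^*-x^*,e}$, which gives `$\Leftarrow$'.

\paragraph{Ekeland variational principle \cite{Eke74}.}
If $\varphi:X\to[0,+\infty)$ is continuous and $\beta>0$, then some $v\in X$
satisfies
\begin{equation}\label{evp}
\varphi(v)+\beta\|v\|\le\varphi(0)\quad\text{and}\quad
\varphi(v)\le\varphi(v+w)+\beta\|w\|\ \text{ for all }w\in X.
\end{equation}

\section{Convex perturbations and approximate projections}\label{S2}

In this section, $U$ is an open ball in a Banach space $E$, and $S\subset U$ is
nonempty and closed in $E$. Let $\mathcal C$ be the set of bounded convex
functions on $U$. It is complete in the uniform metric. For $h\in\mathcal C$ and
$\eta>0$, we collect the almost minimisers of $h$ on $S$ and the almost
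subgradients at these points:
\[
m(h):=\inf_Sh,\quad P_\eta(h):=\{x\in S\mid h(x)\le m(h)+\eta\},\quad
Q_\eta(h):=\bigcup_{x\in P_\eta(h)}\partial_\eta h(x).
\]
Let $\mathcal P_\eps$ (resp., $\mathcal Q_\eps$) consist of those
$h\in\mathcal C$ for which $P_\eta(h)$ (resp., $Q_\eta(h)$) has diameter less
than $\eps$ for some $\eta>0$.

\begin{lemma}\label{dense}
Let $\eps>0$. Then
\begin{enumerate}
\item $\mathcal P_\eps$ and $\mathcal Q_\eps$ are open in $\mathcal C$;
\item $\mathcal P_\eps$ is dense in $\mathcal C$;
\item if $E$ is Asplund, then $\mathcal Q_\eps$ is dense in $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $g,h\in\mathcal C$ and $|g-h|\le\eta$ on $U$, then
$P_\eta(g)\subset P_{3\eta}(h)$ and $Q_\eta(g)\subset Q_{3\eta}(h)$.

(ii) Given $h\in\mathcal C$ and $\delta>0$, put $\eta:=\delta\eps/5$, pick
$x_0\in P_\eta(h)$, and let $g:=h+\delta\|\cdot-x_0\|$. For $x\in P_\eta(g)$,
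\[
m(h)+\delta\|x-x_0\|\le g(x)\le g(x_0)+\eta\le m(h)+2\eta.
\]
Thus $\diam P_\eta(g)\le4\eps/5$, while $|g-h|\le\delta\diam U$.

(iii) Let $h\in\mathcal C$ and $\delta>0$. The family
\[
\mathcal F:=\{p\in\mathcal C\mid h-\delta\le p\le h\text{ on }U,\ \
p\ge m(h)\text{ on }S\}
\]
contains $h$. It also contains the pointwise infimum of each of its nonempty
chains, since the infimum of a chain of convex functions is convex. By Zorn's
lemma, $\mathcal F$ has a minimal element $p$. The open set
$\{w\in U\mid p(w)>h(w)-\delta\}$ is nonempty, as it contains $P_{\delta/2}(h)$.
Hence $p$ is Fr\'echet differentiable at some point $y$ of this set. By
\eqref{smul}, there is an $s>0$ with
\begin{equation}\label{s}
h(y)-\delta\le p(y)-s\quad\text{and}\quad\diam\partial_{2s}p(y)<\eps.
\end{equation}

Now pull $p$ down at $y$. Let $\mathcal L$ be the set of continuous affine
functions $\ell$ with $\ell\le p$ on $U$ and $\ell(y)\le p(y)-s$, and let $q$ be
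their pointwise supremum on $U$. By \eqref{s}, $\mathcal L$ contains every
continuous affine minorant of $h-\delta$. Therefore $h-\delta\le q\le p\le h$,
and $q\in\mathcal C$. As $q(y)<p(y)$, minimality forces $q\notin\mathcal F$, that
is, $m(q)<m(h)$. Take $\eta>0$ with $m(q)+2\eta<m(h)$. We show that
\begin{equation}\label{incl}
Q_\eta(q)\subset\partial_{2s}p(y).
\end{equation}

Let $x\in P_\eta(q)$ and $x^*\in\partial_\eta q(x)$. Then
$\ell_1:=q(x)-\eta+\ang{x^*,\cdot-x}$ is a minorant of $q$, hence of $p$. Let
$\ell_2$ be a continuous affine minorant of $p$ with $\ell_2(x)=p(x)$. Since
$p(x)\ge m(h)>q(x)+\eta$, the average $\ell:=(\ell_1+\ell_2)/2$ satisfies
$\ell(x)>q(x)$. So $\ell\notin\mathcal L$, although $\ell\le p$. This means that
$\ell(y)>p(y)-s$, and consequently
\[
\ell_1(y)=2\ell(y)-\ell_2(y)>p(y)-2s.
\]
Together with $\ell_1\le p$, this gives $x^*\in\partial_{2s}p(y)$ and proves
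\eqref{incl}. By \eqref{s}, $q\in\mathcal Q_\eps$, and we have seen that
$|q-h|\le\delta$.
\end{proof}

\begin{proposition}\label{fermat}
For every $h$ in a dense subset of $\mathcal C$, there are a minimiser $x$ of $h$
on $S$ and an $x^*\in N_S(x)$ with $-x^*\in\partial h(x)$.
\end{proposition}

\begin{proof}
By Baire's theorem, $\bigcap_{j\in\N}\mathcal P_{1/j}$ is dense. For $h$ in this
set, the nonempty closed sets $P_\eta(h)$ shrink, as $\eta\downarrow0$, to a point
$x$, which minimises $h$ on $S$.

If $E$ is Asplund, take $h$ in the smaller dense set
$\bigcap_{j\in\N}(\mathcal P_{1/j}\cap\mathcal Q_{1/j})$. Since
$\partial_\eta h(x)\subset Q_\eta(h)$, criterion \eqref{smul} shows that $h$ is
Fr\'echet differentiable at $x$. Hence $-\nabla h(x)\in N_S^F(x)$.

Otherwise, note that the directional derivative $h'(x;\cdot)$ is continuous,
sublinear, and nonnegative on the convex cone $T:=T^C_S(x)$. Thus
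$w\mapsto\inf_{e\in T}h'(x;w+e)$ is finite and sublinear, and has a linear
minorant $-x^*$ by the Hahn--Banach theorem. Taking $e=0$ gives
$-x^*\in\partial h(x)$, and taking $w=-e$ gives $x^*\le0$ on $T$.
\end{proof}

Applying the proposition near the norm yields the theorem of Zheng \& Ng
\cite{ZheNg08}.

\begin{corollary}[Approximate projection]\label{proj}
Let $\Omega\subset E$ be nonempty and closed, $y\in E$ and $d:=d(y,\Omega)>0$.
Then there are $x^j\in\Omega$ and $x^{*j}\in N_\Omega(x^j)$ $(j\in\N)$ such that
\[
\|x^{*j}\|=1,\quad\|y-x^j\|\to d\quad\text{and}\quad\ang{x^{*j},y-x^j}\to d.
\]
\end{corollary}

\begin{proof}
Assume that $y=0$. Put $U:=(d+2)\B$ and $S:=\Omega\cap(d+1)\overline\B$, and let
$0<\delta<\min\{d,1\}$. Take $h$, $x$ and $x^*$ as in Proposition~\ref{fermat},
with $h$ within $\delta/2$ of $\|\cdot\|$. Then $d\le\|x\|\le d+\delta$, so
$N_S(x)=N_\Omega(x)$. Moreover,
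\[
\ang{x^*,x-w}\le\|w\|-\|x\|+\delta\quad\text{for all }w\in U.
\]
The choice $w=0$ gives $\ang{x^*,-x}\ge d-\delta>0$, and letting $w$ run over
$x+\B$ gives $\|x^*\|\le1+\delta$. Hence
\[
\frac{d-\delta}{1+\delta}\le\frac{\ang{x^*,-x}}{\|x^*\|}\le\|x\|\le d+\delta.
\]
Normalise $x^*$ and let $\delta\downarrow0$.
\end{proof}

\begin{remark}
Using Baire's theorem in a space of perturbations is the method of Deville,
Godefroy \& Zizler \cite{DGZ93}; a version for convex functions appears in
\cite{DevPro09}. There, smoothness comes from the perturbations, whereas the
members of $\mathcal C$ need not be smooth. In dual terms, passing from $p$ to $q$
removes a small slice, a device familiar from \cite{NamPhe75}. We do not know of
an earlier use of a minimal convex function as in Lemma~\ref{dense}(iii).
\end{remark}

\section{Generalised separation}\label{S3}

We begin with a single translation. The first two inequalities in the next theorem
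will become the separation and primal-dual conditions, and the third one locates
the points.

\begin{theorem}\label{sep}
Let $\by\in X^n$, $\beta>0$ and $\tau\in(0,1)$. If $d(\by,\hO)<\beta\zeta(\by)$,
then there are $v\in X$, $\bx\in\hO$ and $\bx^*\in N_{\hO}(\bx)$ with
$\|\bx^*\|=1$ such that, for $\bz:=\by+Dv-\bx$,
\begin{equation}\label{three}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\frac\beta\tau,\qquad
\ang{\bx^*,\bz}>\tau\|\bz\|,\qquad
\tau\|\bz\|+\beta\|v\|<d(\by,\hO).
\end{equation}
\end{theorem}

\begin{proof}
Let $v$ satisfy \eqref{evp} for $\varphi(w):=d(\by+Dw,\hO)$, and put
$d:=\varphi(v)$. Then
\begin{equation}\label{loc}
d+\beta\|v\|\le d(\by,\hO).
\end{equation}
In particular, $\|v\|<\zeta(\by)$. So $\by+Dv\notin\hO$, and $d>0$.

Fix $\gamma\in(\beta,\beta/\tau)$ and define a norm on $X^n$ by
\[
\tn{\be}:=\inf_{w\in X}\big(\|\be+Dw\|+\gamma\|w\|\big).
\]
It is equivalent to the original one, and short on the diagonal:
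\begin{equation}\label{norm}
\min\{1,\gamma\}\|\be\|\le\tn{\be}\le\|\be\|,\qquad\tn{Dw}\le\gamma\|w\|.
\end{equation}
For $\bx\in\hO$, $\bz:=\by+Dv-\bx$ and $w\in X$, the second inequality in
\eqref{evp} gives
\begin{equation}\label{key}
\|\bz+Dw\|+\gamma\|w\|\ge d+(\gamma-\beta)\|w\|.
\end{equation}
Thus $d\le\tn{\bz}\le\|\bz\|$, and the distance from $\by+Dv$ to $\hO$ equals $d$
in the new norm as well.

Apply Corollary~\ref{proj} in $(X^n,\tn{\cdot})$. It provides $\bx^j\in\hO$ and
$\bx^{*j}\in N_{\hO}(\bx^j)$ with $\ang{\bx^{*j},\cdot}\le\tn{\cdot}$ such that
$\bz^j:=\by+Dv-\bx^j$ satisfies $\tn{\bz^j}\to d$ and
$\ang{\bx^{*j},\bz^j}\to d$. By \eqref{norm},
\[
\|\bx^{*j}\|\le1\quad\text{and}\quad\Big\|\sum_{i=1}^nx_i^{*j}\Big\|\le\gamma.
\]
Choose $w^j\in X$ with $\|\bz^j+Dw^j\|+\gamma\|w^j\|\to d$. By \eqref{key},
$w^j\to0$, whence $\|\bz^j\|\to d$. Therefore
$\ang{\bx^{*j},\bz^j}/\|\bz^j\|\to1$, and so $\|\bx^{*j}\|\to1$. In view of
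\eqref{loc} and $\gamma<\beta/\tau$, the point $\bx^j$ and the normal
$\bx^{*j}/\|\bx^{*j}\|$ satisfy \eqref{three} for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first choose $\sigma_{\bu}\subset\hO$ with $\bu^k-\bx_0^k\to0$ and
$\alpha(\sigma_{\bu};\sigma_{\ba})<\alpha$ (resp., $=0$). Under
$\alpha$-stationarity (resp., stationarity), take $\bu^k:=\bx_0^k$. Under
approximate $\alpha$-stationarity, the definition supplies such a sequence. Under
approximate stationarity, put
\[
c^k:=\inf_{\bu\in\hO}\Big(\|\bu-\bx_0^k\|+\frac{\|\ba^k\|}{\zeta(\bu+\ba^k)}\Big).
\]
Testing with the sequences in the definition of $\widetilde\alpha$ shows that
$\limsup_{k}c^k\le\widetilde\alpha(\sigma_{\bx_0};\sigma_{\ba})=0$. So it suffices
to let $\bu^k$ attain the infimum to within $1/k$.

Now set $\by^k:=\bu^k+\ba^k$ and $t^k:=\|\ba^k\|$. Since
$\alpha(\sigma_{\bu};\sigma_{\ba})$ is finite, $\zeta(\by^k)>0$ for all $k$ from
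some $k_0$ on. For these $k$, put
\[
\beta^k:=\frac{t^k}{\zeta(\by^k)}+\sqrt{t^k}\quad\text{and}\quad
\tau^k:=\frac k{k+1}.
\]
Then $d(\by^k,\hO)\le t^k<\beta^k\zeta(\by^k)$, also when $\zeta(\by^k)=+\infty$.
Theorem~\ref{sep} gives $v^k$, $\bx^k$, a unit normal $\bx^{*k}$ and
$\bz^k=Dv^k-\bx^k+\bu^k+\ba^k$. By \eqref{prod},
$x_i^{*k}\in N_{\Omega_i}(x_i^k)$. The first inequality in \eqref{three} yields
\[
\limsup_{k\to+\infty}\Big\|\sum_{i=1}^nx_i^{*k}\Big\|
\le\alpha(\sigma_{\bu};\sigma_{\ba}),
\]
which proves \GSa\ (resp., \GS). The second yields
$\tau^k\|\bz^k\|<\ang{\bx^{*k},\bz^k}\le\|\bz^k\|$, which proves \PD. The third
yields $\|\bz^k\|<2t^k$ and $\|v^k\|<\sqrt{t^k}$. Hence $v^k\to0$ and
$\bx^k-\bu^k=Dv^k+\ba^k-\bz^k\to0$, so that $\bx^k-\bx_0^k\to0$. For $k<k_0$, use
$v^{k_0}$, $\bx^{k_0}$ and $\bx^{*k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ext}]
Necessity is contained in Theorem~\ref{main}. For sufficiency, note that
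$\bx^{*k}\in N^F_{\hO}(\bx^k)$ under either assumption. Fix $k$ and put
$s^k:=\|\sum_{i=1}^nx_i^{*k}\|$. As $\|\bx^{*k}\|=1$, there is an $\be\in X^n$
with $\|\be\|=s^k+1/k$ and $c:=\ang{\bx^{*k},\be}-s^k>0$. For all $w\in X$ with
$\|w\|\le1$,
\[
\ang{\bx^{*k},\be+Dw}\ge c\quad\text{and}\quad\|\be+Dw\|\le\|\be\|+1.
\]
By the definition of a Fr\'echet normal, if $t>0$ is small enough, none of the
points $\bx^k+t(\be+Dw)$ lies in $\hO$, and so $\zeta(\bx^k+t\be)\ge t$. Take
such a $t$ with $t\|\be\|<1/k$, and set $\ba^k:=t\be$. Then $0\ne\ba^k\to0$ and
$\|\ba^k\|/\zeta(\bx^k+\ba^k)\le s^k+1/k$. Consequently,
\[
\widetilde\alpha(\sigma_{\bx_0};\sigma_{\ba})\le\alpha(\sigma_{\bx};\sigma_{\ba})
\le\limsup_{k\to+\infty}s^k,
\]
which settles both cases.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Applying Ekeland's principle to a residual, as at the start of the proof of
Theorem~\ref{sep}, is standard in regularity theory; cf.\ Ioffe \cite{Iof79}.
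Links between approximate projections and separation are also known. Li, Ng \&
Zheng \cite{LNZ07} derive both from one minimisation problem, and in
\cite{ZheNg11} the former is recovered from the latter. The norm $\tn{\cdot}$
gives a passage in the opposite direction that keeps the constant and the
primal-dual relation.
\item The sufficiency argument is a condensed form of the usual one; cf.\
\cite{Kru03} and \cite[Lemma~3.1]{CKT}.
\item In the case of \GSa, one can replace $\beta^k$ by a constant $\beta$ with
$\alpha(\sigma_{\bu};\sigma_{\ba})<\beta<\alpha$. The same proof then gives
$\|\bx^k-\bu^k\|\le(3+1/\beta)\|\ba^k\|$ for large $k$. The corresponding bound in
the proof in \cite{CKT} is $\|\ba^k\|^{1/2}$.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S4}

The sequential extremal principle of \cite{CKT} and its extended form have been
proved with their original hypotheses and conclusions. Generalised separation and
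the primal-dual condition turn out to be two properties of one normal vector, taken
at an almost nearest point in a suitable norm. The Asplund property is needed for a
single purpose: to find a point of differentiability of a minimal convex function.
This removes the fuzzy sum rule, and the separable reduction behind it, from the
proof.

\begin{thebibliography}{99}

\bibitem{BorPre87}
Borwein, J.M., Preiss, D.: A smooth variational principle with applications to
subdifferentiability and to differentiability of convex functions.
Trans. Amer. Math. Soc. \textbf{303}, 517--527 (1987)

\bibitem{Cla83}
Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{CKsep}
Cuong, N.D., Kruger, A.Y.: Generalized separation of collections of sets.
Optimization (2026). DOI 10.1080/02331934.2025.2562434; arXiv:2412.05336

\bibitem{CKseq}
Cuong, N.D., Kruger, A.Y.: Sequential extremal principle and necessary conditions
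for minimizing sequences. Optimization (2026). DOI 10.1080/02331934.2025.2534122

\bibitem{CKT}
Cuong, N.D., Kruger, A.Y., Thao, N.H.: Sequential extremal principle: refinements
and applications. Preprint, arXiv:2609.11232 (2026)

\bibitem{CutFab}
C\'uth, M., Fabian, M.: Separable reduction of Fr\'echet subdifferentiability in
Asplund spaces. Preprint, arXiv:1505.07604 (2015)

\bibitem{DGZ93}
Deville, R., Godefroy, G., Zizler, V.: A smooth variational principle with
applications to Hamilton--Jacobi equations in infinite dimensions.
J. Funct. Anal. \textbf{111}, 197--212 (1993)

\bibitem{DevPro09}
Deville, R., Proch\'azka, A.: A parametric variational principle and residuality.
J. Funct. Anal. \textbf{256}, 3568--3587 (2009)

\bibitem{Eke74}
Ekeland, I.: On the variational principle.
J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{Fab89}
Fabian, M.: Subdifferentiability and trustworthiness in the light of a new
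variational principle of Borwein and Preiss.
Acta Univ. Carolin. Math. Phys. \textbf{30}(2), 51--56 (1989)

\bibitem{Iof79}
Ioffe, A.D.: Regular points of Lipschitz functions.
Trans. Amer. Math. Soc. \textbf{251}, 61--69 (1979)

\bibitem{Kru03}
Kruger, A.Y.: On Fr\'echet subdifferentials.
J. Math. Sci. (N.Y.) \textbf{116}, 3325--3358 (2003)

\bibitem{KruMor80}
Kruger, A.Y., Mordukhovich, B.S.: Extremal points and the Euler equation in
nonsmooth optimization problems.
Dokl. Akad. Nauk BSSR \textbf{24}, 684--687 (1980). In Russian

\bibitem{LNZ07}
Li, G., Ng, K.F., Zheng, X.Y.: Unified approach to some geometric results in
variational analysis. J. Funct. Anal. \textbf{248}, 317--343 (2007)

\bibitem{Mor06}
Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation.
I: Basic Theory. Springer, Berlin (2006)

\bibitem{MorSha96}
Mordukhovich, B.S., Shao, Y.: Extremal characterizations of Asplund spaces.
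Proc. Amer. Math. Soc. \textbf{124}, 197--205 (1996)

\bibitem{NamPhe75}
Namioka, I., Phelps, R.R.: Banach spaces which are Asplund spaces.
Duke Math. J. \textbf{42}, 735--750 (1975)

\bibitem{Phe93}
Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn.
Springer, Berlin (1993)

\bibitem{ZheNg08}
Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in
Banach spaces. SIAM J. Optim. \textbf{19}, 62--76 (2008)

\bibitem{ZheNg11}
Zheng, X.Y., Ng, K.F.: A unified separation theorem for closed sets in a Banach
space and optimality conditions for vector optimization.
SIAM J. Optim. \textbf{21}, 886--911 (2011)

\end{thebibliography}
\end{document}
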